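# One more site than strata: identifying distributional shift corrections without covariates

Claude

*Autonomous unpublished manuscript*

**A biomarker can be distributed differently at two sites because the assays differ or because the participants do. Existing nonparametric theory separates these effects by conditioning on recorded variables, such as age and diagnosis. We ask whether additional sites can replace those variables. Suppose that each site samples an unknown mixture of the same $d$ unknown strata, reports each marker with its own unknown location and scale, and records no stratum labels. We prove that $d+1$ sites identify all of the corrections for almost every choice of mixing proportions, and that $d$ sites do not. The stratum distributions need only be continuous and, for one marker, linearly independent. The proof rests on a sharp rigidity theorem: a linear relation among $r$ translated and dilated measures can move with at most $r-2$ degrees of freedom. We also give a kernel estimator with a polynomial convergence rate, together with a test and a confidence set that are valid in finite samples.**

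multisite analysis | batch effects | nonparametric mixtures | identifiability | maximum mean discrepancy

Pooling measurements from several cohorts requires a common scale. In Alzheimer's disease (AD) research, a cohort may report low levels of amyloid beta in cerebrospinal fluid (CSF) because its assay reads low, or because many of its participants have amyloid pathology. A correction should remove the first effect and preserve the second. Simply matching the distributions removes both.

Zhou, Singh, Johnson, and Wahba (1) showed how to proceed when a recorded set of variables $Z$ accounts for population differences and sample selection. They divide participants into strata by $Z$, balance the strata by subsampling, and minimize the maximum mean discrepancy (MMD) (2) between two transformed datasets. They note that the problem is difficult without such variables and leave that case aside. Yet the relevant stratum, such as pathological status, may be unknown at every site. Can more sites make up for the missing variables, and if so, how many are needed?

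The closest results require labels, a parametric model, or a common instrument. Conditional MMD methods use recorded strata (3). Location-scale generalized target shift allows unknown proportions and class-specific transformations, but it uses a labeled source and assumes linear independence of the transformed class distributions (4). Luo and Wei (5) proved that batch effects can be identified with unknown subtypes in a Gaussian mixture model. Later work treats parametric count data (6) and optimal rates for Gaussian mixtures (7). Unlabeled mixtures with varying proportions have been studied nonparametrically when all sources share one measurement scale (8, 9). To our knowledge, no earlier result determines the number of sites needed when the instruments, proportions, and stratum distributions are all unknown.

In this paper, we (*i*) show that this number is $d+1$, whatever the shapes of the strata; (*ii*) prove the rigidity theorem behind that threshold; (*iii*) give examples that mark the limits of the result; and (*iv*) extend the MMD estimator and test of ref. 1 to unrecorded strata.

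> **Significance**
>
> Can laboratories be calibrated against each other with no shared specimens, no information about their participants, and no model for the shape of the data? They can, if the assays differ in location and scale and the laboratories outnumber the hidden subpopulations. Differences in case mix, usually an obstacle to pooling, then leave only one compatible calibration. For a population with two hidden groups, three laboratories suffice.

## Problem Setting

There are $K\ge2$ sites, each measuring $p$ markers $X$. As in ref. 1, a variable $Z$ with $d$ values accounts for all population and selection differences. Thus the distribution $P_\ell$ of $X$ given $Z=\ell$, expressed on the scale of site 1, is the same everywhere. Here $Z$ is never observed. Site $k$ has an unknown *case mix* $\pi_k$ in the probability simplex, and its distribution on the reference scale is

$$M_k=\sum_{\ell=1}^d\pi_{k\ell}P_\ell .$$

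Let $G$ be the group of maps $x\mapsto ax+b$ with $a>0$, and let $G^p$ act marker by marker. We write $gP$ for the image of a measure $P$ under $g$. Site $k$ reports draws from a distribution $Q_k$ satisfying

$$h_k^*Q_k=M_k,\qquad h_k^*\in G^p,\quad h_1^*=\mathrm{id}.$$

A *candidate correction* is any $h=(h_1,\dots,h_K)\in(G^p)^K$ with $h_1=\mathrm{id}$. Its rank is

$$\operatorname{rank}(h)=\dim\operatorname{span}\{h_1Q_1,\dots,h_KQ_K\}.$$

**Definition.** A candidate $h$ is *compatible* if $h_1Q_1,\dots,h_KQ_K$ are mixtures of some $d$ common probability distributions. The correction is *identifiable* if $h^*$ is the only compatible candidate.

A competing explanation may use any strata and any proportions, including zeros. Every compatible candidate has rank at most $d$.

## Identifiability Condition

**Theorem 1.** *Suppose that*

*i) in each stratum, the distribution of each marker has no atoms, and*

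*ii) for at least one marker, the $d$ stratum distributions are linearly independent.*

*Then, for Lebesgue-almost every $(\pi_1,\dots,\pi_K)$ and every $h^*$,*

$$\operatorname{rank}(h^*)=\min(K,d),\qquad \operatorname{rank}(h)\ge\min(K,d+1)\quad\text{for all }h\ne h^*. \tag{1}$$

*For these case mixes, the correction is identifiable if and only if $K\ge d+1$. When $K\le d$, every candidate is compatible.*

The proof is in *SI Appendix, S.4*. The words "almost every" refer only to the proportions. The theorem covers every choice of strata satisfying conditions *i* and *ii*, including singular, heavy-tailed, and heavily overlapping distributions. For $d=2$, condition *ii* says only that some marker is distributed differently in the two strata.

**Remark.** When $K>d$, the true correction is the unique minimizer of the rank, so $d$ need not be known. In this form, condition *ii* can also be dropped. If the stratum distributions of a single marker span a space of dimension $d_0\le d$, the same proof gives Eq. **1** for that marker with $d_0$ in place of $d$.

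**Rigidity of Linear Relations.** Theorem 1 says that miscalibration destroys the linear relation among $d+1$ sites. The difficulty is that translates and dilates can satisfy other linear relations, such as the refinement equations of wavelet theory (10). These can even move continuously. For uniform distributions,

$$U[0,1]=t\,U[0,t]+(1-t)\,U[t,1],\qquad 0<t<1. \tag{2}$$

A sufficiently flexible family of such relations could supply a false correction for every case mix. We therefore bound the flexibility.

Fix $q\ge0$. Let $\mathcal M$ be the space of finite real signed measures $u$ on $\mathbb R\times\mathbb R^q$ such that $|u|(\{x\}\times\mathbb R^q)=0$ for every $x$. The group $G$ acts on the first coordinate.

**Definition.** A *moving relation* with $r\ge2$ terms is an identity

$$\sum_{k=1}^r\gamma_k(t)\,u_k(t)=0,\qquad t\in\mathbb R^e. \tag{3}$$

Here each $\gamma_k$ is a real-analytic map into $G$, and $\gamma_l^{-1}\gamma_k$ is nonconstant for $l\ne k$. Each $u_k\not\equiv0$ is a real-analytic map into a finite-dimensional subspace of $\mathcal M$. The number of *degrees of freedom* is the maximal rank of the differential of $t\mapsto(\gamma_1^{-1}\gamma_k)_{k=2}^r$.

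An open ball can replace $\mathbb R^e$ by an analytic change of variables.

**Theorem 2.** *A moving relation with $r$ terms has at most $r-2$ degrees of freedom. In particular, no moving relation has two terms.*

The proof is in *SI Appendix, S.2* and *S.3*. The bound is attained for every $r\ge3$ by cutting $[0,1]$ at $r-2$ moving points, as in Eq. **2**.

**Limits of the Condition.** The exceptional case mixes cannot be removed by adding sites. Let $f_0(x)=e^{-|x|}/2$ and $f_1(x)=f_0(x-1)$. Take strata with the positive densities $(3f_0-f_1)/2$ and $(3f_1-f_0)/2$. The case mixes $(3/4,1/4)$ and $(1/4,3/4)$ give $f_0$ and $f_1$, respectively. A site with the first mix can therefore be shifted by one unit without detection, for any $K$.

The class of transformations also matters. For one marker with a positive density, arbitrary increasing maps can send every site onto the reference distribution.

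General matrices fail as well, even locally. Let $\varphi$ be the standard normal density on $\mathbb R^2$ and $\theta$ the polar angle, and take the strata $(1\pm\frac12\cos\theta)\varphi$. Site $k$ has density $(1+\rho_k\cos\theta)\varphi$, where the $\rho_k$ are distinct and nonzero for almost every case mix. For small $\varepsilon>0$, rotate site $k$ by $\arcsin(\varepsilon/\rho_k)$. The angles are distinct, yet all sites become mixtures of

$$(1\pm\tfrac12\cos\theta+\varepsilon\sin\theta)\varphi .$$

A common rotation restores site 1. Hence no number of sites identifies a matrix correction for these strata.

## Estimating and Testing the Correction

Site $k$ supplies $n_k$ independent draws from $Q_k$, independently of the other sites. Let $n=\min_k n_k$, and let $\Omega$ be a compact set of candidates. We use the kernel $\mathcal K(x,y)=\exp(-|x-y|^2/2)$, with Hilbert space $\mathcal H$. Write $\mu_k(h)=\mathbb E_{Q_k}\mathcal K(h_k(X),\cdot)$ and define

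$$R_d(h)^2=\min_{L}\sum_{k=1}^K\operatorname{dist}(\mu_k(h),L)^2,$$

where $L$ ranges over affine subspaces of $\mathcal H$ of dimension $d-1$. The embedding is injective on finite signed measures, so $R_d(h)=0$ exactly when $\operatorname{rank}(h)\le d$. The sample version $\hat R_d$ is computed by principal components.

**Algorithm 1. Minimum-Rank MMD.**

1. For a candidate $h$, form the $K\times K$ matrix $\Delta(h)$ of squared distances between the empirical embeddings $\hat\mu_k(h)$. These are the squared empirical MMDs.
2. Find the eigenvalues $\lambda_1\ge\dots\ge\lambda_K$ of $-\frac12J\Delta(h)J$, where $J=I-\mathbf 1\mathbf 1^{\top}/K$.
3. Set $\hat R_d(h)^2=\sum_{k\ge d}\lambda_k$.
4. Return a global minimizer $\hat h$ of $\hat R_d$ over $\Omega$.

For $d=1$ and $K=2$, this is the MMD estimator of ref. 1 with one site as reference. Rank minimization has previously been used to align images (11), and ranks of kernel embeddings have been used to count mixture components (12).

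**Theorem 3.** *Suppose that $K\ge d+1$, $h^*\in\Omega$, and the case mixes lie outside the null set of Theorem 1. Under conditions i and ii, there is a $\kappa>0$, depending on the model, such that the slopes and intercepts satisfy*

$$|\hat h-h^*|=O_P(n^{-\kappa}).$$

*One can take $\kappa=1/2$ if, in addition,*

*iii) the $(2p+1)d$ generalized functions $P_\ell$, $\partial_jP_\ell$, and $\partial_j(x_jP_\ell)$ are linearly independent.*

Condition *iii* is a first-order condition of the kind used for parametric mixtures (13). Next, we test whether the sites can be pooled at all:

$$H_0:\text{ some }h\in\Omega\text{ is compatible},\qquad H_A:\ \operatorname{rank}(h)>d\text{ for all }h\in\Omega.$$

**Theorem 4.** *Let $\tau_\alpha=(1+\sqrt{\log(1/\alpha)})\,(\sum_k n_k^{-1})^{1/2}$. For arbitrary distributions and sample sizes, rejecting when $\hat R_d(\hat h)>\tau_\alpha$ has level at most $\alpha$. The power tends to one under $H_A$ as $n\to\infty$. If $h^*\in\Omega$, the set $\{h\in\Omega:\hat R_d(h)\le\tau_\alpha\}$ contains $h^*$ with probability at least $1-\alpha$.*

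*If also Eq. 1 holds, the smallest $m$ with $\min_\Omega\hat R_m\le n^{-1/4}$ equals $\min(K,d)$ with probability tending to one.*

Both proofs are in *SI Appendix, S.5*. By the last statement, large samples reveal whether there are enough sites: there are enough exactly when the limiting rank estimate is below $K$.

## Implications for AD Studies

Suppose that cohorts differ biologically only in the prevalence of amyloid pathology, and that their assays differ in location and scale. Two cohorts without labels are compatible with every calibration. Three cohorts identify it, for almost every triple of prevalences. Only one CSF marker has to differ between the two groups for the entire panel to be calibrated.

The analysis in ref. 1 uses two cohorts and six groups defined by age and diagnosis. If those groups account for the population differences and satisfy conditions *i* and *ii*, then seven cohorts would replace the labels. Power-law calibrations are covered by taking logarithms. These conclusions concern identifiability, and we have not reanalyzed the cohort data.

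## Discussion

Recorded covariates and additional sites are alternative ways to separate instrument effects from population effects. The exchange is exact: $d$ unrecorded strata require $d+1$ sites. Parametric models (5–7) can work with fewer sites by specifying the shapes of the strata. Our result identifies the corrections and the span of the strata. Recovering the strata themselves requires further assumptions, and results such as those of refs. 8 and 9 become applicable after calibration.

Several questions remain. We have not determined whether condition *ii* can be weakened to linear independence of the joint distributions, or what the best exponent $\kappa$ is when condition *iii* fails. The rates are not uniform over models, and nearly equal case mixes may require large samples. Finally, Algorithm 1 involves a nonconvex optimization, for which we give no computational guarantee.

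## SI Appendix

### S.1. Preliminaries

We use the following standard facts.

**F1** (ref. 14, chapters 3 and 4, and Grönwall's inequality). Solutions of $Y'=C(z)Y$, with $C$ rational, continue along every path avoiding the poles of $C$. At a simple pole $s$, they grow at most like a power of $1/|z-s|$. At infinity, they grow at most polynomially if $C=O(1/z)$, and at most exponentially if $C=O(1)$. The bounds hold in sectors of bounded argument.

**F2** (Paley–Wiener). An entire function of exponential type that is square integrable on $\mathbb R$ has a compactly supported Fourier transform.

**F3.** The common zero set of any family of real-analytic functions on an analytic manifold is a countable union of analytic submanifolds. Indeed, in a connected chart, the zeros of a function $\psi\not\equiv0$ lie on the hypersurfaces $\{\partial^\alpha\psi=0,\ \nabla\partial^\alpha\psi\ne0\}$. Restrict the family to these and induct on the dimension.

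**F4** (15, 16). The common zero set of any family of holomorphic functions on a domain is locally the common zero set of finitely many of them. A real-analytic function $\psi$ with an isolated zero $x_0$ satisfies $|\psi(x)|\ge c|x-x_0|^\beta$ near $x_0$, for some $c,\beta>0$.

**F5.** If $m$ continuous functions on an interval are linearly independent, their matrix of values is invertible at some $m$ points. The points can be chosen outside any given countable set.

For a finite real signed measure $u$ on $\mathbb R$, put $\phi_u(\omega)=\int e^{-i\omega x}u(dx)$ and

$$F_u(z)=\int\frac{u(dx)}{x-z}=i\int_0^\infty e^{i\omega z}\phi_u(\omega)\,d\omega,\qquad\operatorname{Im}z>0. \tag{4}$$

The function $F_u$ is holomorphic. It determines $u$, since $\phi_u(-\omega)=\overline{\phi_u(\omega)}$. If $g$ has slope $a$, then $F_{gu}(z)=a^{-1}F_u(g^{-1}z)$.

### S.2. Every Term Has Two Pins

Write $\gamma_k(t)x=a_k(t)x+b_k(t)$ in Eq. **3**. Call $s\in\mathbb R$ a *pin* of term $k$ if $\gamma_l(t)^{-1}\gamma_k(t)s$ is constant for some $l\ne k$. Call $\infty$ a pin of term $k$ if $a_k/a_l$ is constant for some $l\ne k$. In Eq. **2**, the pins correspond to the endpoints of the intervals.

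**Lemma 1.** *Every term of a moving relation has at least two distinct pins in $\mathbb R\cup\{\infty\}$.*

Steps 1 and 2 below adapt Abel's elimination method and the continuation argument used for functional equations in web geometry (17).

*Proof.* We consider term 1 and first reduce to $e=1$ and $q=0$.

Write $\gamma_l^{-1}\gamma_k(x)=Ax+B$. Constancy of this map, and each possible pin, is expressed by linear relations among the functions $1,A,B$. Choose finitely many parameter values on which restriction is injective on each of the spaces $\operatorname{span}(1,A,B)$. Include a value where $u_1\ne0$. Restricting to a polynomial curve through these values preserves nonconstancy and creates no pins.

Next, replace each $u_k$ by $u_k(\cdot\times E)$, with a Borel set $E\subset\mathbb R^q$ chosen to keep $u_1\not\equiv0$. Discard terms that vanish identically. At least two remain. Finally, apply $\gamma_1^{-1}$, so that $\gamma_1=\mathrm{id}$.

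Choose a basis $(u_{kj})_j$ of $\operatorname{span}\{u_k(t):t\in\mathbb R\}$ and write $u_k(t)=\sum_jc_{kj}(t)u_{kj}$. For each $k$, the analytic functions $c_{kj}$ are linearly independent. Let $F_{kj}$ and $\phi_{kj}$ be the transforms of $u_{kj}$, and let $y_l(z,t)=\gamma_l(t)^{-1}z=A_l(t)z+B_l(t)$. The relation becomes

$$U(z,t):=\sum_jc_{1j}(t)F_{1j}(z)=-\sum_{l\ge2}\sum_jc_{lj}(t)A_l(t)F_{lj}(y_l(z,t)). \tag{5}$$

*Step 1: a differential equation.* Consider rational functions $R$ of $z$ whose coefficients are quotients of analytic functions of $t$. Call $R\,F_{lj}^{(\nu)}(y_l)$ a summand of type $l$. For $l\ge2$, the operator

$$D_l=\partial_z+\rho_l\partial_t,\qquad\rho_l=-\frac{A_l}{A_l'z+B_l'},$$

is well defined because $\gamma_l$ is nonconstant, and it annihilates $y_l$.

Given a summand of type $l$ with coefficient $R\neq0$, apply $D_l-(D_lR)/R$. This removes that summand and only changes the coefficients of the others of type $l$. It turns a summand of any other type into at most two of that same type. We can therefore eliminate the types one after another, obtaining $L_N\cdots L_1U=0$. Each factor has the form

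$$\partial_z+\rho_l\partial_t+\sigma,\qquad\sigma=-\frac{\partial_zR}{R}-\rho_l\frac{\partial_tR}{R}.$$

Fix $s\in\mathbb R$. In Laurent expansions at $s$, the operator $\partial_t$ does not lower the order of vanishing, and $\partial_z$ lowers it by at most one. Thus $\rho_l$ and $\sigma$ have at most simple poles at $s$. At infinity, $\partial_tR/R=O(1)$ and $\partial_zR/R=O(1/z)$. Hence $\rho_l$ and $\sigma$ are $O(1)$. Both are $O(1/z)$ if $\infty$ is not a pin, because then every $A_l'\not\equiv0$.

Expanding the product gives

$$\sum_jc_{1j}(t)F_{1j}^{(N)}(z)+\sum_j\sum_{\nu<N}R_{j\nu}(z,t)F_{1j}^{(\nu)}(z)=0.$$

Each new factor $L$ replaces the coefficient $R_{j\nu}$ by $R_{j,\nu-1}+LR_{j\nu}$. By induction, the final coefficients are

$$O(|z-s|^{\nu-N})\text{ at }s,\qquad O(1)\text{ at }\infty,\qquad O(|z|^{\nu-N})\text{ at }\infty\text{ if }\infty\text{ is not a pin}. \tag{6}$$

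The identity and these bounds persist when $t$ is fixed outside a countable set. By F5, we can solve for the top derivatives. Thus $\mathbf F=(F_{1j})_j$ satisfies

$$\mathbf F^{(N)}=\sum_{\nu<N}C_\nu(z)\mathbf F^{(\nu)}, \tag{7}$$

with rational matrices $C_\nu$ obeying the bounds in Eq. **6**.

In particular, the derivatives of $F_{1j}$ span a finite-dimensional space over $\mathbb C(z)$. So $F_{1j}$ satisfies a nonzero linear differential equation with polynomial coefficients. Any term can play the role of term 1, so the same holds for every $F_{kj}$.

*Step 2: singularities occur only at pins.* By F1, there is a finite set $\Sigma\subset\mathbb C$ such that all $F_{kj}$ continue along every path avoiding $\Sigma$.

Suppose that $z_0\in\Sigma$ is not a pin of term 1. Then $y_l(z_0,t)$ is nonconstant for each $l\ge2$. For real $z_0$, this is the definition. For nonreal $z_0$, constancy would force both $A_l$ and $B_l$ to be constant. Hence, for $t$ outside a countable set, $\Sigma$ meets $\Sigma_t=\bigcup_{l\ge2}\gamma_l(t)\Sigma$ only in pins.

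For such $t$, Eq. **5** continues $U(\cdot,t)$ along every path avoiding $\Sigma$, and also along every path avoiding $\Sigma_t$. At a point belonging to just one of these sets, every branch therefore extends holomorphically over a small disk. It follows that $U(\cdot,t)$ continues along every path avoiding the real pins. By F5, so does each $F_{1j}$.

Suppose now that term 1 has at most one pin. There are two cases.

*Step 3: infinity is not a pin.* Take $s$ to be the real pin, or any real number if there is none. By Eqs. **6** and **7**, the vector $((z-s)^\nu\mathbf F^{(\nu)})_{\nu<N}$ solves a first-order system whose matrix has at most a simple pole at $s$ and is $O(1/z)$ at infinity. By F1, all branches of $F_{11}$ have at most power growth at both points.

These branches continue throughout $\mathbb C\setminus\{s\}$ and span a finite-dimensional space. Let $\Phi$ be a column vector listing a basis. One circuit around $s$ multiplies $\Phi$ by an invertible matrix, which we write as $e^{2\pi i\Lambda}$. Then $(z-s)^{-\Lambda}\Phi$ is single valued and holomorphic on $\mathbb C\setminus\{s\}$, with power growth at $s$ and infinity. Its entries are Laurent polynomials in $z-s$. Consequently, $F_{11}$ is a finite combination of functions $(z-s)^\lambda\log^\nu(z-s)$, and

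$$\Psi(\tau)=e^\tau F_{11}(s+ie^\tau)=\int\frac{e^\tau}{x-s-ie^\tau}\,u_{11}(dx)$$

is an exponential polynomial in $\tau\in\mathbb R$.

The integrand is bounded by one, so $\Psi$ is bounded and its exponents have nonpositive real parts. Because $u_{11}$ has no atom at $s$, we also have $\Psi(\tau)\to0$ as $\tau\to-\infty$. This requires all its exponents to have positive real parts. Hence $\Psi=0$ and $u_{11}=0$, a contradiction.

*Step 4: infinity is the only pin.* By Step 2, $\mathbf F$ is entire. By Eq. **7** and F1, it has exponential type. Up to a constant, the Fourier transform of $x\mapsto F_{kj}(x+i)$ is $e^{-\omega}\phi_{kj}(\omega)1_{\omega>0}$. Thus F2 shows that $\phi_{11}$ vanishes for large $\omega$. It suffices to prove that $\phi_{11}$ is real analytic on $(0,\infty)$, since this again gives $u_{11}=0$.

Fourier transformation takes a nonzero differential equation with polynomial coefficients to another such equation. Its solutions are analytic away from the zeros of the leading coefficient. By Step 1, all $\phi_{kj}$ are therefore analytic on $(0,\infty)$ outside a finite set. They satisfy

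$$\sum_{k,j}c_{kj}(t)e^{-i\omega b_k(t)}\phi_{kj}(a_k(t)\omega)=0.$$

Fix $\omega_0>0$, and let $I=\{k:a_k\text{ is constant}\}$, which contains 1. For $t$ outside a countable set, the summands with $k\notin I$ are analytic at $\omega_0$. So is

$$\sum_{k\in I}\sum_jc_{kj}(t)e^{-i\omega b_k(t)}\phi_{kj}(a_k\omega). \tag{8}$$

For distinct $k,l\in I$, the difference $b_k-b_l$ is nonconstant. Choose a compact interval on which none of the derivatives $b_k'-b_l'$ vanishes. On this interval, consider the Gram matrix of the functions $t\mapsto c_{kj}(t)e^{-i\omega b_k(t)}$, $k\in I$. Its diagonal blocks are positive definite and do not depend on $\omega$. Its other blocks tend to zero as $\omega\to\infty$, by integration by parts. The functions are therefore linearly independent for some $\omega$.

By F5, there are points $t_m$, outside the excluded countable set, for which the entire function

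$$H(\omega)=\det\big[c_{kj}(t_m)e^{-i\omega b_k(t_m)}\big]_{m,(k,j)}$$

is not identically zero. Cramer's rule applied to Eq. **8** shows that $H\phi_{11}$ is analytic at $\omega_0$. Since $\phi_{11}$ is continuous, division by $H$ leaves no pole. Thus $\phi_{11}$ is analytic at $\omega_0$, as required. ∎

### S.3. Proof of Theorem 2

Let the relation have $f$ degrees of freedom. Introduce an additional parameter $g\in G\cong\mathbb R^2$, and replace $\gamma_k$ by $g\gamma_1^{-1}\gamma_k$. At some parameter value, the covector spaces $E_k=\operatorname{span}(\mathrm da_k,\mathrm db_k)$ then have a sum $E$ of dimension $f+2$.

A real pin $s$ of term $k$ gives an identity $a_ks+b_k=a_ls'+b_l$, with $l\ne k$ and $s'$ constant. Hence $s\,\mathrm da_k+\mathrm db_k\in E_k\cap E_l$. A pin at infinity gives $\mathrm da_k\in E_k\cap E_l$. The covectors from two distinct pins span $E_k$.

By Lemma 1, $E$ therefore has a basis each of whose members lies in at least two of the $E_k$. Each $E_k$ contains at most two members of this basis. Counting incidences gives $2(f+2)\le2r$. Every moving relation has $f\ge1$, so $r=2$ is impossible. ∎

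### S.4. Proof of Theorem 1

**Lemma 2.** *If $V\subset\mathcal M$ is a nonzero finite-dimensional subspace and $gV=V$, then $g=\mathrm{id}$.*

*Proof.* Suppose that $g\ne\mathrm{id}$. After replacing $g$ by its inverse if necessary, $|g^mx|\to\infty$ for all but at most one $x$. The total variation unit sphere of $V$ is compact. Hence some strip $S=[-c,c]\times\mathbb R^q$ has $|v|(S)\ge1/2$ for every $v$ on that sphere. The sphere is preserved by $g$, but $|g^mv|(S)\to0$ by dominated convergence. ∎

**Lemma 3.** *Let $V\subset\mathcal M$ have dimension $d$ and contain a probability measure. Let $\mathcal A$ be its affine subspace of elements of total mass one, and let $2\le m\le d+1$. For almost every $(v_1,\dots,v_m)\in\mathcal A^m$, any relation $\sum_kc_kg_kv_k=0$ with no vanishing nonempty proper subsum has $g_1=\dots=g_m$.*

*Proof.* Normalize a violating relation so that $g_1=\mathrm{id}$ and $c_1=1$, and put $w_k=c_kv_k$. Let $\mathcal Z$ be the set of all tuples $(g_2,\dots,g_m,w_1,\dots,w_m)$ obtained in this way.

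The equation $\sum_kg_kw_k=0$ is equivalent to the vanishing of

$$\sum_ka_k^{-1}F_{w_k(\cdot\times E)}(g_k^{-1}z)$$

for all Borel $E$ and all $z$ with $\operatorname{Im}z>0$. These are analytic functions of the tuple. The remaining requirements are open conditions: nonzero masses, nonzero proper subsums, and maps that are not all equal. By F3, $\mathcal Z$ is a countable union of connected analytic manifolds $\mathcal N$.

The $v_k$ are recovered by dividing each $w_k$ by its mass. It therefore suffices to show that $\dim\mathcal N<m(d-1)=\dim\mathcal A^m$. For $d=1$, this will show that $\mathcal Z$ is empty.

Let $f$ be the rank of the differential of the projection $\mathcal N\to G^{m-1}$, and let $\delta=\dim\sum_kg_kV$. Both are bounded and lower semicontinuous. After shrinking $\mathcal N$ to a coordinate ball, we may assume that both are constant. For fixed maps, the solutions $w$ with $w_1\in\mathcal A$ form an affine space of dimension $md-\delta-1$. Thus

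$$\dim\mathcal N\le f+md-\delta-1,$$

and it remains to prove that $\delta\ge m+f$.

If $f=0$, Lemma 2 gives $\delta\ge d+1\ge m$.

If $f>0$, put $k$ and $l$ in one class when $g_l^{-1}g_k$ is constant on $\mathcal N$. There are $r$ classes, with $2\le r\le m$. Sum the terms within each class and factor out one of its maps. No class sum vanishes, so we obtain a moving relation with $f$ degrees of freedom. Theorem 2 gives $f\le m-2$.

Now choose $k$ with $g_k$ nonconstant. We claim that $V\cap g_kV=0$ somewhere on $\mathcal N$. Otherwise, the linear map $(v,v')\mapsto v+g_kv'$ on $V\oplus V$ has a nonzero kernel everywhere. Near a point where its rank is maximal, Cramer's rule applied to the transforms above gives an analytic nonzero element of the kernel. This is a moving relation with two terms, contradicting Theorem 2. Hence

$$\delta\ge2d\ge2m-2\ge m+f.\qquad∎$$

*Proof of Theorem 1.* Let marker 1 satisfy condition *ii*. Apply Lemma 3 to the span of its stratum distributions, with $q=0$. For each $j\ge2$, also apply it to the span of the stratum distributions of $(X_j,X_1)$, with $q=1$. All of these spaces have dimension $d$. Exclude the resulting null sets of case mixes for every subset of between 2 and $d+1$ sites. Also exclude the null set on which some $d$ or fewer of the $\pi_k$ are linearly dependent.

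Put $g_k=h_k(h_k^*)^{-1}$, so that $h_kQ_k=g_kM_k$ and $g_1=\mathrm{id}$. Suppose that $(g_kM_k)_{k\in S}$ is linearly dependent, where $|S|\le d+1$.

Take marginals on marker 1, and choose a minimal dependent subfamily of them. By Lemma 3, the maps on marker 1 agree within this subfamily. Its case mixes are then linearly dependent, so it has $d+1$ members and is all of $S$. Undo the common map on marker 1, and repeat the argument with the marginals on $(X_j,X_1)$. The maps on marker $j$ also agree throughout $S$.

Thus dependence forces $|S|=d+1$ and equality of all $g_k$, $k\in S$. If $h\ne h^*$, choose $\min(K,d+1)$ sites that include site 1 and a site with $g_k\ne\mathrm{id}$. Their corrected distributions are independent. Also, $\operatorname{rank}(h^*)$ is the rank of the matrix of case mixes, which is $\min(K,d)$. This proves Eq. **1**, and hence identifiability for $K\ge d+1$.

If $K\le d$, take any $h$, use $h_1Q_1,\dots,h_KQ_K$ as strata, and let each site sample its own stratum. Their marker 1 distributions are independent by the argument above, so unused strata can be added to give a model satisfying conditions *i* and *ii*. Thus $h$ is compatible. ∎

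For the Remark after Theorem 1, the map $\pi\mapsto\sum_\ell\pi_\ell P_\ell$ is an affine surjection from the affine hull of the simplex onto $\mathcal A$, even when the $P_\ell$ are dependent. Preimages of null sets are null, so the argument for marker 1 applies with $\dim V=d_0$ and the $M_k$ in place of the $\pi_k$.

### S.5. Proofs of Theorems 3 and 4

**Uniform Convergence.** Let $\epsilon(h)^2=\sum_k\|\hat\mu_k(h)-\mu_k(h)\|^2$. Since $R_d$ is the distance to a fixed subset of $\mathcal H^K$, we have $|\hat R_d(h)-R_d(h)|\le\epsilon(h)$.

Suppose that all slopes in $\Omega$ lie in $[1/A,A]$. Let $\chi_k$ be the difference between the empirical and true characteristic functions at site $k$, and let $\varphi$ be the standard normal density on $\mathbb R^p$. The Fourier representation of the kernel and a change of variables give

$$\sup_{h\in\Omega}\|\hat\mu_k(h)-\mu_k(h)\|^2\le A^p\int|\chi_k(\omega)|^2\varphi(\omega/A)\,d\omega .$$

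The right side has expectation at most $A^{2p}/n_k$. Therefore

$$\sup_\Omega|\hat R_d-R_d|=O_P(n^{-1/2}). \tag{9}$$

**Proof of Theorem 3.** By Eq. **9** and $R_d(h^*)=0$, we have $R_d(\hat h)=O_P(n^{-1/2})$. The function $R_d$ is continuous and vanishes only at $h^*$, so $\hat h$ is consistent. It remains to bound $R_d$ from below near $h^*$.

For sites $S=\{k_0,\dots,k_d\}$ and points $y_1,\dots,y_d\in\mathbb R^p$, define

$$D_{S,y}(h)=\det\big[\mu_{k_l}(h)(y_m)-\mu_{k_0}(h)(y_m)\big]_{l,m=1}^d .$$

These determinants all vanish exactly when $\operatorname{rank}(h)\le d$. They are Lipschitz in the embeddings on bounded sets. Comparing the embeddings with their projections on the best affine subspace gives $|D_{S,y}|\le CR_d$.

The determinants extend holomorphically to complex intercepts and complex slopes with $|\arg a|<\pi/4$. Indeed, the Gaussian integrands remain bounded there, locally uniformly in the parameters. By F4, finitely many of them have $h^*$ as an isolated common real zero. Applying F4 to their sum of squares gives $R_d(h)\ge c|h-h^*|^\beta$ near $h^*$. Take $\kappa=1/(2\beta)$.

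Under condition *iii*, we show that the gradients of the $D_{S,y}$ at $h^*$ have no common null direction, which gives $\beta=1$. Perturb marker $j$ at corrected site $k$ by

$$x_j\mapsto x_j+\varepsilon(\xi_{kj}x_j+\eta_{kj}),\qquad\xi_{1j}=\eta_{1j}=0,$$

and suppose that every determinant has zero derivative at $\varepsilon=0$.

Fix $S$ with $k_0=1$. The relation $\sum_{k\in S}c_k\pi_k=0$ is unique up to scale, has no zero coefficient, and satisfies $\sum_kc_k=0$. A row operation replaces one row of the determinant by the values of $\sum_kc_k\mu_k$, which vanishes at $\varepsilon=0$. The other $d-1$ rows come from independent functions. Since the determinant has zero derivative for all $y$, the derivative of $\sum_kc_k\mu_k$ lies in the span of those functions. Gaussian convolution is injective on tempered distributions, so

$$\sum_{k\in S}\sum_jc_k\,\partial_j\big((\xi_{kj}x_j+\eta_{kj})M_k\big)\in\operatorname{span}(P_1,\dots,P_d).$$

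Condition *iii* yields $\sum_kc_k\xi_{kj}\pi_k=\sum_kc_k\eta_{kj}\pi_k=0$ for every $j$. Uniqueness of $c$ makes $\xi_{kj}$ and $\eta_{kj}$ constant over $k\in S$, and hence zero. Every site belongs to such an $S$. ∎

**Proof of Theorem 4.** We follow the concentration argument for MMD in ref. 2. Fix a compatible $h$, and put $v^2=\sum_kn_k^{-1}$. Then $\hat R_d(h)\le\epsilon(h)$ and $\mathbb E\,\epsilon(h)\le v$. Changing one observation at site $k$ changes $\epsilon(h)$ by at most $\sqrt2/n_k$. The bounded differences inequality gives

$$\mathbb P\big(\epsilon(h)>v+x\big)\le e^{-x^2/v^2}.$$

This proves the level and coverage statements.

Under $H_A$, compactness gives $\min_\Omega R_d>0$, so Eq. **9** implies that the power tends to one. Under Eq. **1**, $\min_\Omega R_m$ is positive for $m<\min(K,d)$ and zero for $m=\min(K,d)$. Applying Eq. **9** to each $m$ proves the last statement. ∎

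## References

1. Zhou HH, Singh V, Johnson SC, Wahba G, Alzheimer's Disease Neuroimaging Initiative (2018) Statistical tests and identifiability conditions for pooling and analyzing multisite datasets. *Proc Natl Acad Sci USA* 115:1481–1486.
2. Gretton A, Borgwardt KM, Rasch MJ, Schölkopf B, Smola A (2012) A kernel two-sample test. *J Machine Learn Res* 13:723–773.
3. McCarter C (2026) Confounder-aware feature correction for single-cell batch integration. arXiv:2608.28849.
4. Zhang K, Schölkopf B, Muandet K, Wang Z (2013) Domain adaptation under target and conditional shift. *Proc ICML* 28:819–827.
5. Luo X, Wei Y (2019) Batch effects correction with unknown subtypes. *J Am Stat Assoc* 114:581–594.
6. Song F, Chan GMA, Wei Y (2020) Flexible experimental designs for valid single-cell RNA-sequencing experiments allowing batch effects correction. *Nat Commun* 11:3274.
7. Cao Y, Ma Z (2025) MoDaH achieves rate optimal batch correction. arXiv:2512.09259.
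8. Henry M, Kitamura Y, Salanié B (2014) Partial identification of finite mixtures in econometric models. *Quant Econ* 5:123–144.
9. Kanamori T, Hirose Y, Yamamoto S (2026) Identifiability and estimation for unlabeled finite mixtures under marginal independence. arXiv:2606.07914.
10. Linnell PA, Puls MJ, Roman A (2015) Linear dependency of translations and square integrable representations. arXiv:1509.00493.
11. Peng Y, Ganesh A, Wright J, Xu W, Ma Y (2012) RASL: Robust alignment by sparse and low-rank decomposition for linearly correlated images. *IEEE Trans Pattern Anal Mach Intell* 34:2233–2246.
12. Sgouritsa E, Janzing D, Peters J, Schölkopf B (2013) Identifying finite mixtures of nonparametric product distributions and causal inference of confounders. arXiv:1309.6860.
13. Ho N, Nguyen X (2016) On strong identifiability and convergence rates of parameter estimation in finite mixtures. *Electron J Stat* 10:271–307.
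14. Coddington EA, Levinson N (1955) *Theory of Ordinary Differential Equations* (McGraw-Hill, New York).
15. Chirka EM (1989) *Complex Analytic Sets* (Kluwer, Dordrecht, The Netherlands).
16. Bierstone E, Milman PD (1988) Semianalytic and subanalytic sets. *Publ Math IHÉS* 67:5–42.
17. Pirio L (2005) Abelian functional equations, planar web geometry and polylogarithms. *Selecta Math* 11:453–489.
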